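\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Label Noise in Estimating Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic step in transfer learning is to estimate the class proportions of an unlabeled target domain. When the source labels are corrupted by a transition matrix $Q$, the denoising MMD loss of Yu et al.\ does this by applying $Q^{-1}$ on both sides of a kernel matrix. We ask whether the noise really has to be paid for twice. For every known $Q$ of full row rank and any fixed number of classes, we determine the minimax error up to constant factors, for both discrete and smooth features. Besides a parametric term, the error has a term that grows with the complexity of the features. This term is governed by the \emph{product of the two smallest singular values} of the normalized transition matrix, and not by the square of the smallest. Two classes therefore pay for the noise once, while three or more classes under uniform noise pay twice. For two classes, $k$ feature values and flip rate $(1-\kappa)/2$, the sample complexity is $\kappa^{-2}+(k/\kappa)^{2/3}$, whereas denoising MMD can miss the shift entirely with $o(k/\kappa^2)$ examples. The optimal rates are attained by a convex quadratic program.
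\end{abstract}

\section{Introduction}
Suppose that we have $m$ labeled examples from a source domain and $n$ unlabeled examples from a target domain. Many transfer learning methods rely on a representation $\tau(X)$ whose distribution given the class $Y$ is the same in the two domains \cite{zhang,gong}. Once such a representation is available, the domains differ only in their class proportions. The target proportions are then needed to adapt a classifier. Often they are also the goal of the study, as with the prevalence of a disease in a new population.

Source labels can be wrong. Yu et al.\ \cite{yu} studied transfer under class-conditional noise with transition matrix $Q_{ij}=P(\hat Y=j\mid Y=i)$. They proposed the denoising maximum mean discrepancy (MMD) loss, which matches a reweighted source sample to the target sample. The weights are built from $Q^{-1}$, so the quadratic part of the loss contains $Q^{-1}$ twice. For a fixed representation and a fixed $Q$, they bounded the excess loss by $O(m^{-1/4}+n^{-1/4})$, with a constant quadratic in the entries of $Q^{-1}$. This leaves a natural question: \emph{how much of the cost of label noise belongs to the problem, and how much to the loss?}

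Classification suggests an answer. Flipping binary labels with probability $\rho$ multiplies the sample complexity of classification by $\kappa^{-2}$, where $\kappa=1-2\rho$ \cite{angluin,aslam}. We show that this rule fails for class proportions. Let $1=\sigma_1\ge\dots\ge\sigma_c>0$ be the singular values of $Q$ after each column is divided by the square root of its sum, where $c$ is the number of classes. Let
\begin{equation}\label{eq:s}
s_1\le s_2\quad\text{be the two smallest of}\quad \sigma_1\sqrt m,\ \dots,\ \sigma_c\sqrt m,\ \sqrt n .
\end{equation}
If the representation takes $k$ values and the class conditionals are linearly independent with margin $\Delta$, then the minimax error for the target proportions is, up to constant factors,
\begin{equation}\label{eq:rate}
\min\left\{1,\ \frac1{\Delta s_1}+\frac{1}{\Delta^2 s_1s_2}\cdot\frac{k}{\sqrt{\min(k,m+n)}}\right\}.
\end{equation}
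The constants do not depend on $Q$. An analogous formula holds for H\"older densities.

When $m=n$, noise multiplies the second term of (\ref{eq:rate}) by $1/(\sigma_c\sigma_{c-1})$. This factor is $1/\kappa$ for two classes and $1/\kappa^2$ for uniform noise on three or more classes. The gap has a concrete meaning. If $m=n\ge k$, then for two classes the effective number of labels $\kappa^2m$ need only be a large constant. For three classes it must be of order $\sqrt k$, however many examples there are.

To attain (\ref{eq:rate}), we remove the diagonal of the kernel matrix and pass the resulting $(c+1)\times(c+1)$ Gram matrix through a spectral filter. The error of this estimator is controlled by the area of a parallelogram, which is why a product of two singular values appears. The lower bound hides the shift in the plane of the two least informative directions.

\section{Related Work}
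\subsection{Learning from Noisy Labels}
Correcting a statistic by $Q^{-1}$ is the method of unbiased losses \cite{natarajan,patrini}, and we use the same corrected labels. It is also known that two unlabeled samples with different class proportions behave like one sample with noisy labels \cite{scott}. This fact underlies the gain for two classes. These works concern classification within one domain. The estimation problem studied here is that of \cite{yu}, and we know of no earlier minimax rate for it that tracks $Q$.

\subsection{Estimating Class Proportions from Clean Labels}
Kernel mean matching \cite{zhang,iyer} and black box shift estimation \cite{lipton} match the means of a given feature map. Dussap et al.\ \cite{dussap} unified these methods and sharpened their guarantees. Their bound is of order $m^{-1/2}+n^{-1/2}$, multiplied by the radius of the features divided by the separation of the empirical class means. For one-hot features on $k$ nearly equiprobable values, it tends to zero only when $m,n\gg k$.

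Vaz et al.\ \cite{vaz} proved a lower bound of order $m^{-1/2}+n^{-1/2}$ for two classes, both when a separating feature is given and when the classes are only separated in $L^1$. They matched it in the first case. Our results give the rate in the second case, which depends on the complexity of the feature space. Maity et al.\ \cite{maity} obtained minimax rates under label shift for a different loss, the excess classification risk.

\subsection{Distribution Testing and Weak Instruments}
The closest sublinear result that we know is due to Aliakbarpour et al.\ \cite{akr}. They test whether a sampled distribution is a mixture of two others, or $\epsilon$-far from all such mixtures, with $\Theta(\sqrt k/\epsilon^2+k^{2/3}/\epsilon^{4/3})$ clean examples. Along the way they obtain candidate mixture weights from an unbiased quadratic statistic. This anticipates the threshold $k^{2/3}$ in the clean binary case of (\ref{eq:rate}). Our data-dependent kernel is a version of the flattening of Diakonikolas and Kane \cite{dk}. Our lower bound uses paired perturbations \cite{ingster,paninski} and uninformative heavy cells \cite{cdvv,dk}.

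There is also a parallel with regression on many weak instruments. There, removing a diagonal \cite{aik} or using limited information maximum likelihood lowers the required signal strength from the number of instruments to its square root \cite{chao,mikusheva}. Forward and reverse regressions are compared in \cite{hahn}. What we add to these tools is the product $s_1s_2$: an estimator that attains it when the directions have very different noise levels, and a matching lower bound for every $Q$.

\section{The Effects of Label Noise on Mean Matching}\label{sec:effects}
As in the convergence analysis of \cite{yu}, we fix the representation and the transition matrix. We assume that the representation is conditionally invariant and that $Q$ is known, and we write $X$ for $\tau(X)$.

Let $P_1,\dots,P_c$ be the common class conditionals, where $c\ge2$. Let $\pi$ and $\alpha$ be the source and target class proportions, and put $\beta_i=\alpha_i/\pi_i$. All of these are unknown. We observe $m$ independent source pairs $(x,\hat y)$ and, independently, $n$ independent draws from $\sum_i\alpha_iP_i$, where $m,n\ge4$. Given $Y$, the noisy label is independent of $X$. We allow $Q$ to be any $c\times\ell$ row-stochastic matrix of rank $c$ without zero columns, which also covers missing and partial labels.

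Fix $0<b\le1/(2c)$ and assume that $\pi_i\ge b$ for all $i$. Unless stated otherwise, constants $C$ and those hidden by $\lesssim$ and $\asymp$ depend only on $c$ and $b$. Norms without a subscript are Euclidean, Hilbert space or operator norms.

\textbf{Corrected labels.} Put $q_j=\sum_iQ_{ij}$ and
\begin{equation}
A=\big(Q\diag(q)^{-1}Q^\top\big)^{1/2},\qquad Z(j)=A^{-2}Q_{:j}/q_j,\qquad S=\diag(\sqrt m\,A,\ \sqrt n).
\end{equation}
The matrix $A^2$ is positive definite and doubly stochastic. Hence $A\one=\one$, the eigenvalues of $A$ are $1=\sigma_1\ge\dots\ge\sigma_c>0$, and $s_1,s_2$ in (\ref{eq:s}) are the two smallest eigenvalues of $S$. For square $Q$, the vector $Z(j)$ is the $j$-th row of $Q^{-1}$. In general,
\begin{equation}\label{eq:Z}
\E[Z(\hat Y)\mid Y=i]=e_i,\qquad \E\big[\|AZ(\hat Y)\|^2\mid Y=i\big]\le c .
\end{equation}
The first identity follows from the definition of $A$. The second follows from $Q_{ij}\le q_j$ and $\sum_jq_jAZ(j)Z(j)^\top A=I$. We write $\hat\pi$ for the source average of $Z(\hat y)$.

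\textbf{Denoising MMD.} Let $\psi$ be a feature map into a real separable Hilbert space $\mathcal H$. Denote its mean under $P_i$ by $\mu_i$, and its means in the two domains by $\mu^S$ and $\mu^T$. In our notation, the estimator of \cite{yu} minimizes
\begin{equation}\label{eq:dmmd}
\Big\|\sum_i\alpha_i\hat\mu_i-\hat\mu^T\Big\|^2,\qquad
\hat\mu_i=\frac1{m\hat\pi_i}\sum_{a=1}^m Z_i(\hat y_a)\psi(x_a),
\end{equation}
over the simplex, where $\hat\mu^T$ is the target average of $\psi$. Noise inflates the distances between the $\hat\mu_i$, and this pulls the estimate toward $\pi$.

\begin{proposition}\label{prop:fail}
Let $c=2$, $m=n$ and $\pi=(\frac12,\frac12)$, and flip each label with probability $(1-\kappa)/2$. Let $k$ be even, and let $P_1(x)$ and $P_2(x)$ be $(1\pm\frac12(-1)^x)/k$ for $x=1,\dots,k$. Use a Gaussian kernel of any bandwidth on the one-hot encoding of $x$. If $\kappa\to0$, $\kappa^2m\to\infty$ and $\kappa^2m/k\to0$, then the minimizer of (\ref{eq:dmmd}) tends to $(\frac12,\frac12)$ in probability, whatever the true $\alpha$ is.
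\end{proposition}

The proof is in Appendix \ref{app:fail}.

\textbf{Using the labels once.} For two classes, $\mu^T-\mu^S=(\alpha_1-\pi_1)(\mu_1-\mu_2)$. When this vector is nonzero, the shift can be written in two ways:
\begin{equation}\label{eq:two}
\alpha_1-\pi_1=\frac{\langle\mu^T-\mu^S,\mu_1-\mu_2\rangle}{\|\mu_1-\mu_2\|^2}
=\frac{\|\mu^T-\mu^S\|^2}{\langle\mu^T-\mu^S,\mu_1-\mu_2\rangle}.
\end{equation}
Denoising MMD estimates the first ratio, whose denominator involves the labels twice. The second ratio involves them only once, but it is unstable when the shift is small. We need an estimator that has the advantages of both and that works for any number of classes.

\section{Optimal Estimation of the Target Proportions}
We first define the estimator and bound its error for an arbitrary feature map. We then show that suitable feature maps make it minimax optimal.

\subsection{Filtered Denoising MMD}
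Index the pooled sample by $a=1,\dots,m+n$. Define $\zeta_a\in\R^{c+1}$ to be $(Z(\hat y_a),0)/m$ for a source example and $(0,\dots,0,1)/n$ for a target example. Let $\omega_{aa'}$ be $m/(m-1)$ for two source examples, $n/(n-1)$ for two target examples, and $1$ otherwise. Set
\begin{equation}
\hat\Gamma=\sum_{a\ne a'}\omega_{aa'}\langle\psi(x_a),\psi(x_{a'})\rangle\,\zeta_a\zeta_{a'}^\top,\qquad \hat G=S\hat\Gamma S .
\end{equation}
The matrix $\hat\Gamma$ is unbiased for the Gram matrix of $\pi_1\mu_1,\dots,\pi_c\mu_c,\mu^T$, which has $(\beta,-1)$ in its null space. Multiplication by $S$ equalizes the noise levels of the different directions.

Given $\nu,\lambda>0$, define a positive definite quadratic form on $\R^{c+1}$ by
\begin{equation}\label{eq:J}
J(y)=\|y\|^2+y^\top\hat G\big(\nu^2|\hat G|+\lambda^2I\big)^{-1}\hat G\,y,
\end{equation}
where $|\hat G|=(\hat G^2)^{1/2}$. Our estimator is
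\begin{equation}\label{eq:est}
\hat\beta=\mathop{\mathrm{arg\,min}}_{u\in[0,1/b]^c}J\big(S^{-1}(u,-1)\big),\qquad \hat\alpha_i=\hat\beta_i\hat\pi_i .
\end{equation}
After the kernel sums, this requires an eigendecomposition of size $c+1$ and a convex quadratic program in $c$ variables. Projecting $\hat\alpha$ onto the simplex cannot increase its error.

\subsection{Convergence Analysis}
Assume that $\|\psi(X)\|^2$ has finite mean in the source domain, and let $\Sigma=\E^S[\psi(X)\otimes\psi(X)]$. Let $\Pi$ be the orthogonal projection onto the span of $\mu_1,\dots,\mu_c$, and put $c_1=c+1/b$.

\begin{theorem}\label{thm:kernel}
Suppose that $\|\sum_iu_i\mu_i\|^2\ge\gamma\|u\|^2$ for all $u\in\R^c$, where $\gamma>0$. Let $\delta\in(0,1)$, and choose
\[
\nu^2\ge\frac{3c_1\tr(\Pi\Sigma)}{\delta},\qquad \lambda\ge\max\Big\{\nu^2,\ \frac{5c_1\|\Sigma\|_{\HS}}{\sqrt\delta}\Big\}.
\]
Then, for every $\alpha$ in the simplex, with probability at least $1-\delta$,
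\begin{equation}\label{eq:kernel}
\|\hat\alpha-\alpha\|\lesssim\frac{\nu}{\sqrt\gamma\,s_1}+\frac{\lambda}{\gamma\,s_1s_2}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:kernel}. The estimator does not use $\gamma$. Since $\tr(\Pi\Sigma)\le c\|\Sigma\|$, it can be tuned from bounds on the unlabeled source distribution alone.

\subsection{Minimax Rates}
We quantify the linear independence assumption of \cite{gong,yu} by
\begin{equation}\label{eq:sep}
\Big\|\sum_iu_iP_i\Big\|_1\ge\Delta\|u\|\qquad\text{for all }u\in\R^c .
\end{equation}
For two classes, the largest such $\Delta$ is comparable to $\|P_1-P_2\|_1$.

Let $\mathcal P$ be a set of tuples $(P_1,\dots,P_c)$. Consider all models whose class conditionals lie in $\mathcal P$ and in which every entry of $\pi$ and $\alpha$ is at least $b$. The minimax error $\mathcal R(\mathcal P)$ is the infimum of the $\epsilon$ for which some estimator, possibly randomized, has $P(\|\hat\alpha-\alpha\|\le\epsilon)\ge3/4$ in all these models.

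\subsubsection{Discrete Features}
Let $\mathcal P_{k,\Delta}$ consist of all tuples of distributions on $\{1,\dots,k\}$ that satisfy (\ref{eq:sep}).

\begin{theorem}\label{thm:discrete}
There are $k_0$ and $\Delta_0\in(0,1)$, depending only on $c$, such that for all $k\ge k_0$, all $0<\Delta\le\Delta_0$, all $m,n\ge4$ and every $Q$,
\[
\mathcal R(\mathcal P_{k,\Delta})\asymp\min\left\{1,\ \frac1{\Delta s_1}+\frac{k}{\Delta^2s_1s_2\sqrt{\min(k,m+n)}}\right\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:discrete}. The upper bound uses (\ref{eq:est}) with a kernel built from held-out counts, and it does not require knowledge of $\Delta$. Letting $k\to\infty$ shows that $L^1$ separation alone allows no uniformly consistent estimator, even with clean labels.

\subsubsection{Smooth Features}
Fix a dimension $d$, a smoothness $t>0$ and a radius $L>1$. We use the usual H\"older norm of order $t$, for which the constant function $1$ has norm one. Let $\mathcal P^{t}_{\Delta}$ consist of all tuples of densities on $[0,1]^d$ that have norm at most $L$ and satisfy (\ref{eq:sep}).

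\begin{theorem}\label{thm:smooth}
There is $\Delta_0>0$ such that for all $0<\Delta\le\Delta_0$, all $m,n\ge4$ and every $Q$,
\[
\mathcal R(\mathcal P^t_\Delta)\asymp\min\left\{1,\ \frac1{\Delta s_1}+\frac1{\Delta^{2+d/(2t)}\,s_1s_2}\right\}.
\]
Here $\Delta_0$ and the implied constants depend only on $c,b,d,t,L$.
\end{theorem}

The proof is in Appendix \ref{app:smooth}.

\section{Examples}
\subsection{Common Noise Models}
Let $m=n$, and fix $\Delta\le\Delta_0$ and a sufficiently small target error. By Theorem \ref{thm:discrete}, the necessary and sufficient sample size is
\begin{equation}\label{eq:sc}
m\asymp\frac1{\sigma_c^2}+\frac{\sqrt k}{\sigma_c\sigma_{c-1}}+\Big(\frac{k}{\sigma_c\sigma_{c-1}}\Big)^{2/3},
\end{equation}
where the constants now also depend on $\Delta$ and the target error. When $\sigma_{c-1}=1$, the middle term is a weighted geometric mean of the other two and can be dropped. Table \ref{tab} lists some cases.

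\begin{table}[h]
\centering\small
\caption{Optimal sample sizes for $k$ feature values, with $\kappa=1-2\rho>0$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Noise model & $(\sigma_c,\sigma_{c-1})$ & Order of $m$\\
\midrule
No noise & $(1,1)$ & $k^{2/3}$\\
Two classes, flip rate $\rho$ & $(\kappa,1)$ & $\kappa^{-2}+k^{2/3}\kappa^{-2/3}$\\
Any $c$, one pair swapped at rate $\rho$ & $(\kappa,1)$ & $\kappa^{-2}+k^{2/3}\kappa^{-2/3}$\\
Two disjoint pairs swapped at rate $\rho$ & $(\kappa,\kappa)$ & $\sqrt k\,\kappa^{-2}+k^{2/3}\kappa^{-4/3}$\\
$c\ge3$, $Q=\kappa I+(1-\kappa)\one\one^\top/c$ & $(\kappa,\kappa)$ & $\sqrt k\,\kappa^{-2}+k^{2/3}\kappa^{-4/3}$\\
Two classes, each label kept with probability $p$ & $(\sqrt p,1)$ & $p^{-1}+k^{2/3}p^{-1/3}$\\
$c\ge3$, each label kept with probability $p$ & $(\sqrt p,\sqrt p)$ & $\sqrt k\,p^{-1}+k^{2/3}p^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

The third and fourth rows have the same $\|Q^{-1}\|$ and different sample complexities. Thus no bound that depends on the noise only through $\|Q^{-1}\|$ can be sharp.

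For a comparison with denoising MMD, take two classes and $\kappa=k^{-1/4}$. Our estimator is consistent as soon as $m\gg k^{5/6}$, which includes samples much smaller than $k$. In the model of Proposition \ref{prop:fail}, denoising MMD reports no shift throughout $k^{1/2}\ll m\ll k^{3/2}$.

For smooth features, two classes and $m=n$, the minimax error tends to zero exactly when
\[
\kappa^2m\Delta^2\to\infty\qquad\text{and}\qquad\kappa\, m\Delta^{2+d/(2t)}\to\infty .
\]
For uniform noise on three or more classes, $\kappa$ becomes $\kappa^2$ in the second condition.

\subsection{Discussions}
Our upper bounds assume that $Q$ and an invariant representation are given. The lower bounds also apply to any larger model in which these must be learned, but they need not be sharp there. We have not optimized the dependence on $c$ or the numerical constants, and we have not evaluated the estimator on data. In Theorem \ref{thm:smooth}, the feature map is chosen using $t$ and $\Delta$. The assumption $\alpha_i\ge b$ enters the upper bounds only in Theorem \ref{thm:discrete}, and only when $n>m$.

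\section{Conclusion}
We have determined how class-conditional label noise affects the estimation of target class proportions. The least informative direction of the data sets the parametric term, and the two least informative directions together set the nonparametric term. A filtered form of the denoising MMD loss attains both. It remains open whether the same rates can be attained while the invariant representation is being learned.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}
The vector in (\ref{eq:dmmd}) is the embedding of a signed measure of total mass zero. On one-hot vectors, a Gaussian kernel is a constant plus a positive multiple of $1\{x=x'\}$. We may therefore take $\psi(x)=e_x$.

Code the noisy labels $1,2$ as $\xi_a=+1,-1$. Then $Z_1(\hat y_a)=\frac12+\xi_a/(2\kappa)$ and $Z_2=1-Z_1$. The average $\bar\xi$ is $O_P(m^{-1/2})$, so $\hat\pi\to(\frac12,\frac12)$ in probability. With $D=m^{-1}\sum_a\xi_ae_{x_a}$ and $\hat\mu^S=m^{-1}\sum_ae_{x_a}$, we have
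\[
\hat\mu_1-\hat\mu_2=\frac{D-\bar\xi\hat\mu^S}{2\kappa\hat\pi_1\hat\pi_2},\qquad
\sum_i\alpha_i\hat\mu_i-\hat\mu^T=(\alpha_1-\hat\pi_1)(\hat\mu_1-\hat\mu_2)-(\hat\mu^T-\hat\mu^S).
\]
With probability tending to one, $\hat\pi$ lies in the simplex. Comparing the minimizer $\hat\alpha$ with $\hat\pi$ then gives
\begin{equation}\label{eq:shrink}
|\hat\alpha_1-\hat\pi_1|\,\|\hat\mu_1-\hat\mu_2\|\le2\|\hat\mu^T-\hat\mu^S\|.
\end{equation}

Both $\E\|\hat\mu^S\|^2$ and $\E\|\hat\mu^T\|^2$ are $O(1/k+1/m)$. The assumptions force $k,m\to\infty$, so $\|\bar\xi\hat\mu^S\|^2=o_P(1/m)$. Next,
\[
\|D\|^2-\frac1m=\frac1{m^2}\sum_{a\ne a'}\xi_a\xi_{a'}1\{x_a=x_{a'}\},\qquad \big|\E[\xi_a1\{x_a=x\}]\big|=\frac\kappa{2k}.
\]
In the second moment of this sum, two pairs of indices share two, one or no elements. This gives the bound $O(1/(m^2k)+\kappa^2/(mk^2)+\kappa^4/k^2)=o(m^{-2})$. Hence $m\|D\|^2\to1$ and $\kappa^2m\|\hat\mu_1-\hat\mu_2\|^2\to4$ in probability. By (\ref{eq:shrink}), $|\hat\alpha_1-\hat\pi_1|^2=O_P(\kappa^2m/k+\kappa^2)=o_P(1)$. \hfill$\blacksquare$

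\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}
We need two lemmas. Lemma \ref{lem:noise} splits the sampling error of $\hat G$ into a linear and a quadratic part. Lemma \ref{lem:area} is deterministic, and shows that the quadratic part acts only through an area.

Let $\Phi:\R^{c+1}\to\mathcal H$ have columns $\pi_1\mu_1,\dots,\pi_c\mu_c,\mu^T$, and put $F=\Phi S$.

\begin{lemma}\label{lem:noise}
We can write $\hat G=F^*F+F^*E+E^*F+D$, where $E:\R^{c+1}\to\mathcal H$ is linear, $D$ is symmetric, and
\[
\E\|E\|_{\HS}^2\le c_1\tr(\Pi\Sigma),\qquad \E\|D\|_{\HS}^2\le8c_1^2\|\Sigma\|_{\HS}^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $U_a=\psi(x_a)\zeta_a^\top$, $V_a=U_a-\E U_a$ and $V=\sum_aV_a$. By (\ref{eq:Z}) and the choice of $\omega$, we have $\sum_a\E U_a=\Phi$ and $\sum_{a:a\ne a'}\omega_{aa'}\E U_a=\Phi$ for every $a'$. Expanding $\hat\Gamma=\sum_{a\ne a'}\omega_{aa'}U_a^*U_{a'}$ gives
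\[
\hat\Gamma=\Phi^*\Phi+\Phi^*V+V^*\Phi+\sum_{a\ne a'}\omega_{aa'}V_a^*V_{a'} .
\]
Since $\Pi\Phi=\Phi$, the decomposition holds with $E=\Pi VS$ and $D=\sum_{a\ne a'}\omega_{aa'}SV_a^*V_{a'}S$.

Put $B_a=\E[V_aS^2V_a^*]$. For $f\in\mathcal H$,
\[
\langle f,B_af\rangle\le\E\big[\langle f,\psi(x_a)\rangle^2\|S\zeta_a\|^2\big].
\]
For a source example this is at most $(c/m)\langle f,\Sigma f\rangle$, by (\ref{eq:Z}) and conditional independence. For a target example it is at most $\langle f,\Sigma f\rangle/(bn)$, because $\alpha_i\le\pi_i/b$. Thus $0\preceq\sum_aB_a\preceq c_1\Sigma$. The $V_a$ are independent and centered, so $\E\|E\|_{\HS}^2=\sum_a\tr(\Pi B_a)\le c_1\tr(\Pi\Sigma)$.

The terms of $D$ that belong to different unordered pairs are uncorrelated. Moreover, $\E\|SV_a^*V_{a'}S\|_{\HS}^2=\tr(B_aB_{a'})$ and $\omega_{aa'}\le2$. Therefore
\[
\E\|D\|_{\HS}^2\le16\sum_{a<a'}\tr(B_aB_{a'})\le8\Big\|\sum_aB_a\Big\|_{\HS}^2\le8c_1^2\|\Sigma\|_{\HS}^2 . \tag*{$\blacksquare$}
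\]

Write $\|y\wedge y'\|$ for the area of the parallelogram spanned by $y$ and $y'$.

\begin{lemma}\label{lem:area}
Suppose that $\hat G=F^*F+F^*E+E^*F+D$ with $\|E\|\le\nu$, $\|D\|\le\lambda$ and $\nu^2\le\lambda$. Let $y_0\ne0$ satisfy $Fy_0=0$. If $J(y)\le J(y_0)$, then
\[
\|Fy\|^2\le900\,\nu^2\|y_0\|^2+48\,\lambda\,\|y\wedge y_0\| .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $G=F^*F$. From $2|\langle Fz,Ez\rangle|\le\frac12\|Fz\|^2+2\nu^2\|z\|^2$ we get
\[
\tfrac12G-3\lambda I\preceq\hat G\preceq\tfrac32G+3\lambda I .
\]
In particular, $\hat G\preceq|\hat G|\preceq\hat G+6\lambda I$. The matrices $\hat\Omega=\nu^2|\hat G|+\lambda^2I$ and $\Omega=\nu^2G+\lambda^2I$ therefore satisfy $\Omega/7\preceq\hat\Omega\preceq10\,\Omega$.

Put $r=\|y_0\|$. We have $\hat Gy_0=F^*Ey_0+Dy_0$, together with $\|\Omega^{-1/2}F^*\|\le1/\nu$ and $\|\Omega^{-1/2}\|\le1/\lambda$. Hence $\|\Omega^{-1/2}\hat Gy_0\|\le2r$, and $J(y_0)\le29r^2$. The assumption $J(y)\le J(y_0)$ now gives
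\[
\|y\|\le6r,\qquad\|\Omega^{-1/2}\hat Gy\|\le18r .
\]

Let $z$ be the component of $y$ orthogonal to $y_0$, and let $g=\|Fy\|$. Then $Fz=Fy$, $\|z\|\le6r$ and $\|\Omega^{1/2}z\|\le\nu g+\lambda\|z\|$. Consequently,
\begin{align*}
g^2&=z^\top\hat Gy-\langle Fz,Ey\rangle-\langle Ez,Fy\rangle-z^\top Dy\\
&\le18r(\nu g+\lambda\|z\|)+12\nu rg+6\lambda r\|z\|=30\nu rg+24\lambda r\|z\| .
\end{align*}
Finally, use $30\nu rg\le\frac12g^2+450\nu^2r^2$ and $r\|z\|=\|y\wedge y_0\|$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:kernel}.} By (\ref{eq:Z}), $\E\|\hat\pi-\pi\|^2\le c/(m\sigma_c^2)\le c/s_1^2$. By Lemma \ref{lem:noise} and Markov's inequality, with probability at least $1-\delta$,
\[
\|E\|\le\nu,\qquad\|D\|\le\lambda,\qquad\|\hat\pi-\pi\|\le\sqrt{3c/\delta}\,/s_1 .
\]
We work on this event. Put $w=(\beta,-1)$, $y_0=S^{-1}w$, $y=S^{-1}(\hat\beta,-1)$ and $\epsilon=\|\hat\beta-\beta\|$. Then $Fy_0=0$. Since $\beta\in[0,1/b]^c$, we have $J(y)\le J(y_0)$ and $\|w\|\lesssim1$. Also,
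\[
\|Fy\|^2=\Big\|\sum_i(\hat\beta_i-\beta_i)\pi_i\mu_i\Big\|^2\ge\gamma b^2\epsilon^2 .
\]
The map $S^{-1}$ multiplies lengths by at most $1/s_1$ and areas by at most $1/(s_1s_2)$. Thus
\[
\|y_0\|\le\frac{\|w\|}{s_1},\qquad\|y\wedge y_0\|=\|(y-y_0)\wedge y_0\|\le\frac{\epsilon\|w\|}{s_1s_2}.
\]
Lemma \ref{lem:area} gives $\gamma\epsilon^2\lesssim\nu^2/s_1^2+\lambda\epsilon/(s_1s_2)$. Hence $\epsilon$ satisfies the bound in (\ref{eq:kernel}).

To finish, note that $\|\hat\alpha-\alpha\|\le\epsilon+\|\hat\pi-\pi\|/b$. We have $\tr(\Pi\Sigma)\ge\|\mu^S\|^2\ge\gamma/c$, so $\nu^2/\gamma\ge3/\delta$. The error of $\hat\pi$ is therefore absorbed by the first term of (\ref{eq:kernel}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}
\subsection{Upper Bound}
A constant estimator has bounded error, so we only need the second entry of the minimum.

Hold out $M=\lfloor\max(m,n)/2\rfloor$ examples from the larger sample, using the source in case of a tie. Then $M\asymp m+n$, and $s_1,s_2$ change by at most a factor $\sqrt2$. Let $N_x$ be one plus the number of held-out examples equal to $x$. We apply Theorem \ref{thm:kernel} to the remaining data, conditionally on the held-out data, with
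\[
\psi(x)=e_x/\sqrt{N_x}.
\]

Let $p$ be the source marginal and put $\bar N_x=1+Mp_x$. The target marginal lies between $bp$ and $p/b$. For a binomial variable $B$ with parameters $M$ and $p'>0$,
\[
\E(1+B)^{-2}\le2\,\E\frac1{(1+B)(2+B)}\le\frac2{(Mp')^2}.
\]
Together with $N_x\ge1$, these facts give $\E N_x\lesssim\bar N_x$ and $\E N_x^{-2}\lesssim\bar N_x^{-2}$.

Let $a_x=(P_1(x),\dots,P_c(x))^\top$, and define
\[
H=\sum_x\frac{a_xa_x^\top}{N_x},\quad
\bar H=\sum_x\frac{a_xa_x^\top}{\bar N_x},\quad
H_1=\sum_x\frac{N_x\,a_xa_x^\top}{\bar N_x^2},\quad
H_2=\sum_x\frac{p_x\,a_xa_x^\top}{N_x^2}.
\]
Here $H$ is the Gram matrix of the $\mu_i$, $\Sigma=\diag(p_x/N_x)$, and $\tr(\Pi\Sigma)=\tr(H^{-1}H_2)$. By (\ref{eq:sep}) and the Cauchy--Schwarz inequality,
\[
\Delta^2\|u\|^2\le\Big(\sum_x|u^\top a_x|\Big)^2\le(k+M)\,u^\top\bar Hu .
\]
The moment bounds give $\E H_1\preceq C\bar H$, $\E H_2\preceq C\bar H/M$ and
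\[
\E\|\Sigma\|_{\HS}^2\lesssim\frac1{M^2}\sum_x\min(1,Mp_x)\le\frac{\min(k,M)}{M^2}.
\]
Apply Markov's inequality to $\tr(\bar H^{-1}H_1)$, $\tr(\bar H^{-1}H_2)$ and $\|\Sigma\|_{\HS}^2$. With probability at least $19/20$, and with a larger $C$,
\[
H_1\preceq C\bar H,\qquad H_2\preceq C\bar H/M,\qquad\|\Sigma\|_{\HS}\le C\sqrt{\min(k,M)}/M .
\]
Cauchy--Schwarz also gives $(u^\top\bar Hu)^2\le(u^\top Hu)(u^\top H_1u)$. On this event we therefore have $H\succeq\bar H/C$, and so $\tr(\Pi\Sigma)\lesssim1/M$.

Theorem \ref{thm:kernel} now applies with $\delta=1/5$ and
\[
\gamma\asymp\frac{\Delta^2}{k+M},\qquad\nu^2\asymp\frac1M,\qquad\lambda\asymp\frac{\sqrt{\min(k,M)}}M .
\]
With probability at least $3/4$, we obtain
\[
\|\hat\alpha-\alpha\|\lesssim\frac{\sqrt{1+k/M}}{\Delta s_1}+\frac{k}{\Delta^2s_1s_2\sqrt{\min(k,M)}} .
\]
For $k\le M$ this is the claim. For $k>M$, the ratio of the first term to the second is of order $\Delta s_2/\sqrt k$. This ratio is bounded because $s_2^2\le m\lesssim M$. \hfill$\blacksquare$

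\subsection{Lower Bound}\label{app:lower}
Multiplying the mass of a cell under class $i$ by $1+h_i$ changes the source data through $h$ and the target data through $\alpha^\top h$. The next lemma finds two target priors, with two such perturbations, whose effects on the data are small and nearly equal.

\begin{lemma}\label{lem:dir}
For every $\epsilon\in(0,1]$, there are probability vectors $\alpha,\alpha'$ with entries at least $1/(2c)$, a unit vector $g$, and $h,h'\in\R^c$ with the following properties. The vector $\alpha'-\alpha$ is parallel to $g$ and has norm at least $\epsilon/(8c)$. With $u=(h,\alpha^\top h)$ and $u'=(h',\alpha'^\top h')$,
\[
\|h\|,\|h'\|\le2,\qquad g^\top h,\ g^\top h'\ge\tfrac12,\qquad\|Su\|,\|Su'\|\le2s_2,\qquad\|S(u-u')\|\le2\epsilon s_1 .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\eta=1/(8c)$, and let $v\perp\one$ be a unit eigenvector of $A$ for $\sigma_c$.

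Suppose first that $c\ge3$ and $m\sigma_{c-1}^2\le n$. Then $s_1=\sigma_c\sqrt m$ and $s_2=\sigma_{c-1}\sqrt m$. Let $v'$ be a unit eigenvector for $\sigma_{c-1}$ that is orthogonal to $\one$ and $v$. Take $g=(v-v')/\sqrt2$ and
\[
\alpha=\frac\one c+\eta(v+v'),\quad\alpha'=\alpha+\epsilon\eta(v-v'),\quad h=v-v',\quad h'=\frac{1-\epsilon}{1+\epsilon}v-v' .
\]
Then $\alpha^\top h=\alpha'^\top h'=0$ and $u-u'=\frac{2\epsilon}{1+\epsilon}(v,0)$. The stated bounds follow.

In all other cases, $s_1$ and $s_2$ are $\sigma_c\sqrt m$ and $\sqrt{\min(m,n)}$ in some order. Take $g=v$, $\alpha=\one/c+\eta v$ and $\alpha'=\one/c+(1+\epsilon)\eta v$. For real $a$ and $z$, define
\[
u(a,z)=\begin{cases}(av,\ z)&\text{if }n\le m,\\ (av-z\one,\ 0)&\text{if }n>m.\end{cases}
\]
In both cases, $u(a,z)$ has the form $(h,(\one/c+\eta'v)^\top h)$ whenever $z=a\eta'$. Moreover,
\[
\|Su(a,z)\|^2\le a^2m\sigma_c^2+cz^2\min(m,n).
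\]
Take $u=u(1,\eta)$. Take $u'=u(1,(1+\epsilon)\eta)$ if $s_1=\sqrt{\min(m,n)}$, and $u'=u(1/(1+\epsilon),\eta)$ otherwise. The stated bounds follow because $u(a,z)$ is linear in $(a,z)$. \hfill$\blacksquare$

\medskip
\noindent\textbf{The two random models.} Let $r\ge400$ be an integer, let $K$ be either $r$ or $\min(r,m+n)$, and let $0<\theta\le1/4$. Choose an orthonormal basis $g_1,\dots,g_{c-1}$ of $g^\perp$. We assign masses to $c-1+r$ pairs of cells.
\begin{itemize}
\item For $l=1,\dots,c-1$, class $i$ has masses $(1\pm g_{l,i})/(2(c-1))$ on the $l$-th \emph{fixed} pair.
\item The other $r$ pairs are drawn independently. With probability $1/2$ a pair is \emph{active}: it receives a uniform random sign $\xi$, and class $i$ has masses $(1\pm\xi\theta h_i)/(2r)$. With probability $K/(2r)$ it is \emph{neutral}, and every class has mass $1/(2K)$ on each cell. Otherwise it has no mass.
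\end{itemize}
All classes have the same total mass $W\ge1$, and $\E W=2$. Divide the masses by $W$ to obtain $P_1,\dots,P_c$. Let the source prior be uniform and the target prior be $\alpha$. The second random model is the same with $(\alpha',h')$ in place of $(\alpha,h)$.

By the Markov and Chebyshev inequalities, with probability at least $0.98$ we have $W\le101$ and at least $r/4$ active pairs. On this event, for every $y\in\R^c$,
\begin{equation}\label{eq:seplb}
\Big\|\sum_iy_iP_i\Big\|_1\ge\frac1{101}\Big(\frac1{c-1}\sum_l|y^\top g_l|+\frac\theta4|y^\top h|\Big)\ge\frac{\theta\|y\|}{C_1},
\end{equation}
where $C_1$ depends only on $c$. The last step uses $|y^\top g|\le2|y^\top h|+4\sum_l|y^\top g_l|$, which follows from $g^\top h\ge1/2$ and $\|h\|\le2$. The same bound holds for $h'$. We take $\theta=C_1\Delta$, which is at most $1/4$ for small $\Delta_0$. Each random model then satisfies (\ref{eq:sep}) with probability at least $0.98$.

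\medskip
\noindent\textbf{Reduction to testing.} Given the masses, draw independent Poisson numbers of source and target examples, with means $10mW$ and $10nW$. A Poisson variable with mean at least $10m$ is below $m$ with probability at most $\exp(m-10m(1-e^{-1}))<0.005$. So with probability at least $0.99$, we have enough examples to run any given estimator. The counts of the examples suffice for this, since we can put the examples in random order.

Suppose that the estimator has error at most $\epsilon/(17c)$ with probability at least $3/4$ in every admissible model. Choosing the closer of $\alpha$ and $\alpha'$ gives a test between the two random models, and each of its error probabilities is at most $0.25+0.02+0.01$. This is impossible if the two laws of the counts are within total variation distance $1/4$. Writing $\mathrm{KL}$ for the divergence between these laws, Pinsker's inequality gives
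\begin{equation}\label{eq:test}
\mathrm{KL}\le1/8\quad\Longrightarrow\quad\mathcal R\ge\epsilon/(17c).
\end{equation}

The factor $W$ cancels in the Poisson means, so the counts on different pairs are independent. The fixed pairs have the same law in both models, because $g_l^\top(\alpha-\alpha')=0$. On any other pair, index the counts by $(\pm,j)$, where $j=1,\dots,\ell$ is a noisy label and $j=0$ denotes the target. For $j\ge1$, put
\[
\Lambda_{\pm,j}=\frac{5mq_j}c,\quad f_{\pm,j}=\pm\frac{(Q^\top h)_j}{q_j},\qquad
\Lambda_{\pm,0}=5n,\quad f_{\pm,0}=\pm\alpha^\top h .
\]
Define $f'$ from $(\alpha',h')$ in the same way. With coordinatewise operations, the vector of Poisson means is $\Lambda(1+\xi\theta f)/r$ on an active pair and $\Lambda/K$ on a neutral pair. The entries of $f$ and $f'$ lie in $[-2,2]$. We have $\sum\Lambda=10(m+n)$ and $\sum\Lambda f=\sum\Lambda f'=0$. Since $\sum_j(Q^\top h)_j^2/q_j=\|Ah\|^2$, Lemma \ref{lem:dir} gives
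\begin{equation}\label{eq:f}
\sum\Lambda f^2,\ \sum\Lambda f'^2\le40s_2^2,\qquad\sum\Lambda(f-f')^2\le40\epsilon^2s_1^2 .
\end{equation}

\medskip
\noindent\textbf{The first term.} For this term only, make all $r$ pairs active with $\xi=1$. Then (\ref{eq:seplb}) and (\ref{eq:test}) remain valid. The divergence between Poisson laws with means $a'$ and $a$ is at most $(a'-a)^2/a$. Since $1+\theta f\ge1/2$, (\ref{eq:f}) gives $\mathrm{KL}\le80\theta^2\epsilon^2s_1^2$. Choosing $\epsilon=\min\{1,1/(26\theta s_1)\}$ yields
\begin{equation}\label{eq:first}
\mathcal R\gtrsim\min\{1,\ 1/(\theta s_1)\}.
\end{equation}

\medskip
\noindent\textbf{The second term.} Return to the random models and put $B=r/\sqrt K$. We claim that
\begin{equation}\label{eq:second}
\mathcal R\gtrsim\min\{1,\ B/(\theta^2s_1s_2)\}.
\end{equation}
If $\theta s_2>B$, this follows from (\ref{eq:first}). Assume therefore that $\theta s_2\le B$.

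Let $\mathsf P_a$ be the product Poisson law with mean vector $a$. Summing over count vectors $N$ gives the standard identity
\begin{equation}\label{eq:poi}
\sum_N\frac{\mathsf P_a(N)\mathsf P_{a'}(N)}{\mathsf P_{a_0}(N)}=\exp\Big\langle\frac{a-a_0}{\sqrt{a_0}},\frac{a'-a_0}{\sqrt{a_0}}\Big\rangle .
\end{equation}
Take $a_0=\Lambda/K$. For an active pair, $(a-a_0)/\sqrt{a_0}=v_0+\xi v$, where
\[
v_0=(K/r-1)\sqrt{\Lambda/K},\qquad v=\theta f\sqrt\Lambda/B .
\]
Define $v'$ from $f'$ in the same way. The vector $v_0$ is orthogonal to $v$ and $v'$. Since $K$ equals $r$ or $m+n$, we have $\|v_0\|^2\le10$. By (\ref{eq:f}),
\[
\varrho^2:=\max(\|v\|^2,\|v'\|^2)\le\frac{40\theta^2s_2^2}{B^2}\le40,\qquad\|v-v'\|^2\le\frac{40\theta^2\epsilon^2s_1^2}{B^2}.
\]

Let $\mathsf M$ and $\mathsf M'$ be the laws of the counts on one pair in the two models. They differ only in their active parts, and $\mathsf M\ge\frac K{2r}\mathsf P_{a_0}$. Averaging (\ref{eq:poi}) over the signs gives
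\begin{align*}
\chi^2(\mathsf M'\,\|\,\mathsf M)
&\le\frac{r\,e^{10}}{2K}\Big(\cosh\|v\|^2+\cosh\|v'\|^2-2\cosh\langle v,v'\rangle\Big)\\
&=\frac{r\,e^{10}}{2K}\sum_{j\ge1}\frac{\|v^{\otimes2j}-v'^{\otimes2j}\|^2}{(2j)!}
\ \lesssim\ \frac rK\,\varrho^2\|v-v'\|^2 .
\end{align*}
The last step uses $\|v^{\otimes2j}-v'^{\otimes2j}\|\le2j\varrho^{2j-1}\|v-v'\|$ and $\varrho^2\le40$. The divergence is additive over the $r$ pairs and is at most $\chi^2$ on each. Since $r^2/K=B^2$, we obtain
\[
\mathrm{KL}\lesssim B^2\varrho^2\|v-v'\|^2\lesssim\Big(\frac{\epsilon\,\theta^2s_1s_2}B\Big)^2 .
\]
Take $\epsilon$ to be a small constant times the right side of (\ref{eq:second}). Then (\ref{eq:test}) proves (\ref{eq:second}).

Finally, let $k_0=2c+800$, $r=\lfloor k/2\rfloor-(c-1)$ and $K=\min(r,m+n)$. The construction uses at most $k$ cells, and $B\asymp k/\sqrt{\min(k,m+n)}$. Since $\theta\asymp\Delta$, the bounds (\ref{eq:first}) and (\ref{eq:second}) complete the proof. \hfill$\blacksquare$

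\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
In this appendix, constants may also depend on $d$, $t$ and $L$.

\medskip
\noindent\textbf{Upper bound.} Partition $[0,1]^d$ into $k\asymp\Delta^{-d/t}$ congruent cubes. By Taylor's theorem, we can choose $k$ so that each class density is uniformly within $\Delta/(2\sqrt c)$ of a piecewise polynomial of degree less than $t$. Let $\psi(x)$ list the values at $x$ of an $L^2$-orthonormal basis of these piecewise polynomials.

The norm $\|\sum_iu_i\mu_i\|$ equals the $L^2$ norm of the projection of $\sum_iu_iP_i$ onto this space. The $L^2$ norm dominates the $L^1$ norm on the unit cube, so
\[
\Big\|\sum_iu_i\mu_i\Big\|\ge\Delta\|u\|-\frac{\Delta\|u\|_1}{2\sqrt c}\ge\frac\Delta2\|u\| .
\]
The source density is at most $L$, so $\Sigma\preceq LI$ on a space of dimension $O(k)$. Theorem \ref{thm:kernel}, with $\delta=1/4$, $\gamma=\Delta^2/4$, $\nu\asymp1$ and $\lambda\asymp\sqrt k$, gives the upper bound.

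\medskip
\noindent\textbf{Lower bound.} Use the construction of Appendix \ref{app:lower} with $K=r$. Every random pair is then active or neutral, and $W=2$. We map cells to points of $[0,1]^d$ by a fixed Markov kernel.

In the half $\{x_1<1/2\}$, fix nonzero smooth functions $\chi_1,\dots,\chi_{c-1}$ with disjoint compact supports, integral zero, and H\"older norm at most $\min\{1,(L-1)/2\}$. Send the two cells of the $l$-th fixed pair to the densities $2(1\pm\chi_l)$ on this half.

Partition the other half into $r=(2p)^d/2$ cubes of side $1/(2p)$, where $p$ is an integer. Fix a nonzero smooth function $\varphi$ that is compactly supported in $(0,1)^d$ and has $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_j$ be its copy on the $j$-th cube, with the same height. Send the two cells of the $j$-th random pair to the densities $2r(1\pm\varphi_j)$ on that cube. Class $i$ then has density
\[
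1+\frac1{c-1}\sum_lg_{l,i}\chi_l+\theta h_i\sum_{j\text{ active}}\xi_j\varphi_j .
\]
Its H\"older norm is at most $1+(L-1)/2+C\theta p^t$. This is at most $L$ for a suitable $p\asymp\theta^{-1/t}$, and then $r\asymp\theta^{-d/t}$.

If a function $\phi$ has integral zero on a set $U$, then $\int_U|a|\le\int_U|a+a'\phi|$ for all real $a,a'$. Hence $\int_U|a+a'\phi|\ge\frac12|a'|\int_U|\phi|$. Apply this on the supports of the $\chi_l$ and on the active cubes. Whenever at least $r/4$ pairs are active, we recover the conclusion of (\ref{eq:seplb}) with a larger constant $C_1$ that does not depend on $r$. Take $\theta=C_1\Delta$. For small $\Delta_0$, we have $\theta\le1/4$ and $r\ge400$.

Any estimator for the continuous data can be run on the discrete data after applying the Markov kernel. Thus (\ref{eq:test}) holds for $\mathcal P^t_\Delta$, and so do (\ref{eq:first}) and (\ref{eq:second}), with $B=\sqrt r\asymp\Delta^{-d/(2t)}$. This proves the lower bound. \hfill$\blacksquare$

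\end{document}
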